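# Cycles and Chaos in 2×K Games for Players with Social and Material Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Płatkowski and Zakrzewski proved that two populations which imitate strategies according to payoff and popularity cannot cycle if each has two strategies. We determine how far this extends when the second population has $K$ strategies, assuming positive payoffs and finite sensitivities. For $K\ge4$, its personality profile $(\alpha_2,\beta_2)$ excludes interior periodic solutions, in all games and against all opponents, if and only if $\alpha_2=1$ or $\beta_2\in\{0,1\}$. For every other profile, and every sufficiently sensitive first population, we construct a $2\times4$ game with a periodic solution, a $2\times5$ game with a horseshoe, and $2\times5$ games with arbitrarily many stable limit cycles. If in addition $\alpha_2$ is small, a stable limit cycle occurs in a $2\times3$ game whose only mixed equilibrium is stable.

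## I. Introduction

In the model of [1, 2] the attractiveness of a strategy is a Cobb–Douglas function of its popularity and its payoff. The exponents $1-\alpha$ and $1-\beta$ describe the personality profile of the players. A main finding of Płatkowski and Zakrzewski [1] is that, in the games they consider, the mixed equilibria and their stability depend on the profile only through the sensitivity $s=(1-\beta)/\alpha$. For asymmetric $2\times2$ games they also exclude periodic solutions [1, Theorem 3].

One may expect the last result to hold whenever one of the populations has two strategies. Fictitious play converges in nondegenerate $2\times K$ games [3], and we show below that the present dynamics has no Hopf bifurcation of a mixed equilibrium in such games. The known limit cycles of the model occur in the one-population Rock–Paper–Scissors game [4]. The standard examples of chaos in continuous-time two-player learning are $3\times3$ games, cf. [5, 6]. For results which exclude cycles or chaos when all players have two strategies see [7, 8].

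We show that the expectation is correct exactly for the profiles on the boundary of the parameter square. If the population with $K$ strategies has such a profile, there are no periodic solutions. If its profile is interior and its opponents are sensitive enough, four strategies suffice for a cycle, and five for chaos or for any number of stable cycles. For some interior profiles three strategies suffice for a stable cycle. It follows that the sensitivities do not determine the global dynamics.

The constructions use classical tools: averaging, Nordmark's square-root maps for grazing orbits [9], the horseshoe of the Hénon map [10], and Birkhoff's argument for periodic points of twist maps.

Section II describes the model. In section III we find the profiles which exclude cycles. Section IV treats $2\times3$ games, and section V contains the main theorem. In section VI we conclude and list open problems. Three lemmas are proved in the Appendix.

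## II. Model

Population 1 has the strategies $A,B$ with frequencies $x,1-x$. Population 2 has the strategies $0,\dots,K-1$ with frequencies $y_j$. The mean payoffs are
$$\nu_A=\sum_jA_jy_j,\qquad \nu_B=\sum_jB_jy_j,\qquad \nu_j=\tilde A_jx+\tilde B_j(1-x),$$
where all the coefficients are positive. Population $i$ has the profile $(\alpha_i,\beta_i)\in(0,1]\times[0,1]$. We write $\gamma_i=1-\beta_i$ and $s_i=\gamma_i/\alpha_i$. A profile is *interior* if it lies in $(0,1)^2$.

The attractivenesses are
$$u_A=x^{1-\alpha_1}\nu_A^{\gamma_1},\qquad u_B=(1-x)^{1-\alpha_1}\nu_B^{\gamma_1},\qquad u_j=y_j^{1-\alpha_2}\nu_j^{\gamma_2},$$
and the dynamics of [1] reads
$$\dot x=u_A-x(u_A+u_B),\qquad \dot y_j=u_j-y_ju,\qquad u:=\sum_ku_k .$$
We consider only solutions with all frequencies positive. With $\zeta=\ln\frac{x}{1-x}$ we obtain
$$\dot\zeta=x^{-\alpha_1}\nu_A^{\gamma_1}-(1-x)^{-\alpha_1}\nu_B^{\gamma_1},\qquad \frac{d}{dt}\ln\frac{y_j}{y_k}=y_j^{-\alpha_2}\nu_j^{\gamma_2}-y_k^{-\alpha_2}\nu_k^{\gamma_2}.\tag{1}$$

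Rest points of (1) are the mixed equilibria (ME). Periodic solutions are understood to be nonconstant. A *stable limit cycle* is a periodic orbit whose nontrivial multipliers lie inside the unit circle. A *horseshoe* is a compact hyperbolic invariant set of a return map, on which this map is conjugate to the full shift on two symbols.

We use the persistence of hyperbolic sets [11, Theorem 18.2.1]: if a diffeomorphism has a compact hyperbolic invariant set, then every $C^1$-close map has a nearby hyperbolic set with conjugate dynamics. In particular, the cycles and horseshoes below survive small changes of the payoffs.

## III. 2×K Games without Periodic Solutions

### A. General results

Let $\xi_j=\ln(y_j/y_0)$ for $j\ge1$, and define
$$Z(\xi)=s_1\ln\frac{\nu_A}{\nu_B},\qquad \Xi_j(\zeta)=s_2\ln\frac{\nu_j}{\nu_0},\qquad \Theta=Z\circ\Xi .$$
The function $\Theta:\mathbb R\to\mathbb R$ is bounded, and depends on the profiles only through $s_1,s_2$.

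**Theorem 1.** *The ME correspond to the fixed points of $\Theta$. A ME is asymptotically stable if $\Theta'<1$ there, and unstable if $\Theta'>1$. Every nonreal eigenvalue at a ME has a negative real part.*

*Proof.* The system (1) can be written as
$$\dot\zeta=(1-x)^{-\alpha_1}\nu_B^{\gamma_1}\big(e^{\alpha_1(Z-\zeta)}-1\big),\qquad \dot\xi_j=y_0^{-\alpha_2}\nu_0^{\gamma_2}\big(e^{\alpha_2(\Xi_j-\xi_j)}-1\big).$$
This gives the first statement. For some $k_1,k_2>0$, the Jacobian at a ME is
$$\begin{pmatrix}-k_1&k_1\nabla Z\\ k_2\Xi'&-k_2I\end{pmatrix}.$$
Its characteristic polynomial is $(\lambda+k_2)^{K-2}[(\lambda+k_1)(\lambda+k_2)-k_1k_2\Theta']$, which gives the other statements. ∎

### B. Profiles which exclude cycles

**Theorem 2.** *The system (1) has no periodic solutions in each of the following cases:*

*I. $s_1s_2\le1$, in particular $\beta_2=1$.*

*II. $\beta_2=0$.*

*III. $\alpha_2=1$.*

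*Proof.* Suppose that a periodic solution exists.

I. We use the usual contraction argument for Hilbert's projective metric. Let $d_1$ be the oscillation (maximum minus minimum) of $\zeta$, and let $d_2$ be the largest oscillation of the functions $\ln(y_j/y_k)$.

At its extrema, $\zeta$ equals $s_1\ln(\nu_A/\nu_B)$. For two states $y,y'$, both $\nu_A(y)/\nu_A(y')$ and $\nu_B(y)/\nu_B(y')$ lie between the least and the greatest of the ratios $y_j/y'_j$. Hence $d_1\le s_1d_2$.

At its extrema, $\ln(y_j/y_k)$ equals $s_2\ln(\nu_j/\nu_k)$, and $|\frac{d}{d\zeta}\ln(\nu_j/\nu_k)|<1$. Hence $d_2\le\kappa s_2d_1$ for some $\kappa<1$. If $s_1s_2\le1$, then $d_1=d_2=0$, a contradiction.

II. The functions $w_j=y_j^{\alpha_2}$ satisfy $\dot w_j=\alpha_2(\nu_j-uw_j)$. Since $u>0$, the linear equations
$$\dot\lambda_1=\alpha_2(x-u\lambda_1),\qquad \dot\lambda_2=\alpha_2(1-x-u\lambda_2)$$
have unique solutions bounded on $\mathbb R$. These are positive and have the period of the given solution. By the same uniqueness, $w_j=\tilde A_j\lambda_1+\tilde B_j\lambda_2$.

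Put $\omega=\lambda_1/\lambda_2$. The condition $\sum y_j=1$ gives
$$\lambda_2=\mu(\omega):=\Big[\sum_j(\tilde A_j\omega+\tilde B_j)^{1/\alpha_2}\Big]^{-\alpha_2},$$
so $y$ is a smooth function of $\omega$. Thus $(\zeta,\omega)$ is a periodic solution of the planar system formed by the first equation of (1) and
$$\dot\omega=\alpha_2\,\frac{x-(1-x)\omega}{\mu(\omega)} .$$
After multiplication by $\mu(\omega)$, this vector field has divergence $\mu\,\partial_\zeta\dot\zeta-\alpha_2(1-x)<0$ on $\mathbb R\times(0,\infty)$. This contradicts Dulac's criterion.

III. By part I we may assume $\gamma_1>0$. Now $\dot y_j=\nu_j^{\gamma_2}-uy_j$, so
$$\dot\nu_A=G_A(\zeta)-u\nu_A,\qquad \dot\nu_B=G_B(\zeta)-u\nu_B$$
with positive functions $G_A,G_B$. Define
$$p=\nu_A,\qquad q=e^{\zeta/s_1}\nu_B,\qquad T(p,q)=\int_q^p(z^{\gamma_1}-q^{\gamma_1})\,dz\ge0 .$$
The function $T$ is homogeneous of degree $1+\gamma_1$, and
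$$T_p=p^{\gamma_1}-q^{\gamma_1}=x^{\alpha_1}\dot\zeta,\qquad T_q=-\gamma_1q^{\gamma_1-1}(p-q).$$
Hence $T_q\dot\zeta\le0$, and concavity of $z^{\gamma_1}$ gives $T_q\le-T_p$. Therefore
$$\begin{aligned}\dot T&=T_pG_A+T_qe^{\zeta/s_1}G_B+\frac{q}{s_1}T_q\dot\zeta-(1+\gamma_1)uT\\&\le x^{\alpha_1}\big(G_A-e^{\zeta/s_1}G_B\big)\dot\zeta-(1+\gamma_1)uT .\end{aligned}$$
The first term in the last line is the time derivative of a function of $\zeta$. Integration over a period gives $T\equiv0$, so $\zeta$ is constant. The inequality $d_2\le s_2d_1$ shows that $y$ is constant too, a contradiction. ∎

## IV. 2×3 Games

From now on the profile of population 2 is interior and fixed. We write
$$P=1/\alpha_2>1,\qquad \gamma=\gamma_2\in(0,1).$$
The phrase *for large $s_1$* means: for every profile of population 1 whose sensitivity exceeds a suitable constant. The game may depend on both profiles.

### A. A limit system

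Let $a_0,\dots,a_{K-1}$ be real, let $\rho\ge0$, and let $L_1,\dots,L_{K-1}$ be affine functions which are positive on $(0,1)$. With $x=1/(1+e^{-\zeta})$ and $w_j>0$ we consider
$$\dot\zeta=a_0+\sum_{j\ge1}a_jw_j^P-\rho\zeta,\qquad \dot w_j=L_j(x)^\gamma-w_j .\tag{2}$$

**Lemma 1.** *To each profile of population 1 with $s_1>0$ one can assign a $2\times K$ game so that, in suitable coordinates, (1) converges to (2) as $s_1\to\infty$, in $C^1$ on compact sets.*

*Proof.* Let $\delta=1/(\rho s_1)$ if $\rho>0$, and $\delta=s_1^{-1/2}$ if $\rho=0$. Then $\delta\to0$ and $1/(s_1\delta)\to\rho$. Write $a_j=a_j^+-a_j^-$ with $a_j^\pm>0$. Put $\theta_1=(\gamma_1\delta)^{-1/\gamma_1}$ and $\theta_2=P^{1/\gamma}$. With $j\ge1$, choose
$$A_0=\theta_1(1+\delta a_0^+),\quad A_j=\theta_1a_j^+,\quad B_0=\theta_1(1+\delta a_0^-),\quad B_j=\theta_1a_j^-,$$
$$\nu_0=\theta_2,\qquad \nu_j=\theta_2\,\delta^{1/s_2}\,(L_j(x)+\delta).$$
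All payoffs are positive. Define $w_j$ by $y_j/y_0=\delta w_j^P$, and let $S^\pm=a_0^\pm+\sum_{j\ge1}a_j^\pm w_j^P$. Then (1) becomes
$$\dot\zeta=y_0^{\gamma_1}\,\frac{e^{\gamma_1E_+}-e^{\gamma_1E_-}}{\gamma_1\delta},\qquad \dot w_j=y_0^{-\alpha_2}\big[(L_j+\delta)^\gamma-w_j\big],$$
where
$$E_+=\ln(1+\delta S^+)-\frac{\ln x}{s_1},\qquad E_-=\ln(1+\delta S^-)-\frac{\ln(1-x)}{s_1}.$$
The functions $E_\pm$ and $y_0-1$ are $O(\delta)$ in $C^1$ on compact sets. Hence $\dot\zeta=S^+-S^--\zeta/(s_1\delta)+O(\delta)$, uniformly in $\gamma_1\in(0,1]$. ∎

### B. Matching Pennies with a safe strategy

**Theorem 3.** *For each $\beta_2\in(0,1)$ there is $\alpha^*\in(0,1)$ with the following property. If $0<\alpha_2<\alpha^*$, then for large $s_1$ there is a $2\times3$ game which has a stable limit cycle and a unique ME. This ME is asymptotically stable.*

*Proof.* In (2) take $L_1=x$, $L_2=1-x$, $a_0=0$ and $a_2=-a_1=1/(2P\varepsilon^2)$. Put $w_{1}=r+\varepsilon q$, $w_2=r-\varepsilon q$, and
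$$\phi(\zeta)=\tfrac12\big(x^\gamma-(1-x)^\gamma\big),\qquad \psi(\zeta)=\tfrac12\big(x^\gamma+(1-x)^\gamma\big).$$
In the time $t/\varepsilon$ the system reads
$$\zeta'=-r^{P-1}q-\varepsilon\rho\zeta+O(\varepsilon^2),\qquad q'=\phi-\varepsilon q,\qquad r'=\varepsilon(\psi-r).$$
Let $W(\zeta)=\int_0^\zeta\phi$, $T=\frac12r^{P-1}q^2$ and $E=W+T$. Then
$$E'=\varepsilon\big[(P-1)T(\psi/r-1)-2T-\rho\zeta\phi\big]+O(\varepsilon^2).$$

The function $W$ is even and strictly convex, and $W\sim|\zeta|/2$ at infinity. So for $\varepsilon=0$ all orbits with $E>0$ are closed. Denote their periods by $\Pi(E,r)$ and their time averages by $\langle\cdot\rangle$. The averaging weight is proportional to $(E-W)^{-1/2}d\zeta$, and does not depend on $r$. Averaging $(\zeta q)'$ gives $\langle\zeta\phi\rangle=2\langle T\rangle$.

Put $\psi_0(E)=\langle\psi\rangle$ and $\psi_1(E)=\langle T\psi\rangle/\langle T\rangle$. The return map to $\{\zeta=0,\ q>0\}$ is
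$$(E,r)\mapsto(E,r)+\varepsilon\Pi\,V(E,r)+O(\varepsilon^2),$$
$$V=\Big(\langle T\rangle\big[(P-1)(\psi_1/r-1)-2-2\rho\big],\ \ \psi_0-r\Big).$$
With $R=\psi_1/\psi_0$, the zeros of $V$ are given by
$$r=\psi_0(E),\qquad R(E)=1+\frac{2(1+\rho)}{P-1}.\tag{3}$$
At such a zero, $\det DV=-(P-1)\langle T\rangle\,dR/dE$.

Since $\gamma<1$, the function $\psi$ is strictly decreasing in $|\zeta|$, and so is $T=E-W$. Their covariance is therefore positive, that is, $R>1$. As $E\to\infty$, every bounded interval has vanishing relative mass for both weights $(E-W)^{\pm1/2}d\zeta$. Hence $\psi_0,\psi_1\to\frac12$ and $R\to1$.

Let $R^*=\sup R\in(1,2]$ and $\alpha^*=(R^*-1)/(R^*+1)$. These numbers depend only on $\beta_2$. If $\alpha_2<\alpha^*$, then $1+\frac{2}{P-1}<R^*$. By the mean value theorem there is $E$ with $R(E)>1+\frac2{P-1}$ and $dR/dE<0$. Choose $r$ and $\rho>0$ so that (3) holds.

For small $\varepsilon>0$ the implicit function theorem gives a periodic orbit. Its multipliers $\mu_1,\mu_2$ are close to 1 and satisfy $(1-\mu_1)(1-\mu_2)>0$. The divergence of (2) is $-2-\rho$, so $\mu_1\mu_2<1$. Thus $|\mu_1|,|\mu_2|<1$, and Lemma 1 transfers the cycle to a game.

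In this game $\Theta=s_1\ln\frac{1+\delta S^+}{1+\delta S^-}$, evaluated at $w_1=(x+\delta)^\gamma$ and $w_2=(1-x+\delta)^\gamma$. For small $\delta$ the fraction decreases in $w_1$ and increases in $w_2$ on $[0,2]^2$. So $\Theta$ is decreasing, and Theorem 1 completes the proof. ∎

## V. 2×4 and 2×5 Games

### A. General results

**Theorem 4.** *Let the profile of population 2 be interior, and let $m\ge1$. For large $s_1$ there exist:*

*I. a $2\times4$ game with a hyperbolic periodic orbit;*

*II. a $2\times5$ game with a horseshoe;*

*III. a $2\times5$ game with at least $m$ stable limit cycles.*

Further strategies can be added by taking $a_j=0$ and $L_j=1$ in (2). Together with Theorem 2 this gives the classification.

**Corollary 5.** *Let $K\ge4$. A profile $(\alpha_2,\beta_2)\in(0,1]\times[0,1]$ excludes periodic solutions of (1), for all $2\times K$ games with positive payoffs and all profiles of population 1, if and only if $\alpha_2=1$ or $\beta_2\in\{0,1\}$.*

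Every sensitivity $s_2$ is attained by a boundary profile, namely $(1/s_2,0)$ if $s_2\ge1$, and $(1,1-s_2)$ if $s_2\le1$. Suppose that in any of our examples population 2 is given this profile instead. By Theorem 1 the ME and their linear stability do not change. By Theorem 2 all periodic solutions disappear.

Theorem 4 will follow from the three lemmas below.

### B. A switching system

Let $n=K-3\in\{1,2\}$ and $\tau>0$. In the region $|v|<1/\tau$ we consider
$$\sigma'=h(v,\ell),\qquad v'=\operatorname{sgn}\sigma-\tau v,\qquad \ell'=f(\sigma)-\tau\ell,\tag{4}$$
where
$$h=\eta-\frac{(1+\tau v)^P+(1-\tau v)^P-2}{P(P-1)\tau^2}-(1+\tau v)^{P-1}\ell,\qquad f=\sum_{k=1}^nf_k\mathbf 1\{\sigma<-\sigma_k\}.$$
Here $\eta,f_k,\sigma_k$ are constants, with $f_1\ne0$ and $\sigma_k>0$. The function $h$ is analytic in $\tau$, and equals $\eta-v^2-\ell$ at $\tau=0$. An orbit is *regular* if $h\neq0$ wherever it meets a switching plane $\sigma=0$ or $\sigma=-\sigma_k$. Return maps of (4) are always taken along regular orbits, so they are smooth.

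In the game, $\sigma$ is a rescaling of $\zeta$. Each of the last $n$ strategies reacts when the frequency of $A$ falls below a threshold.

**Lemma 2.** *Suppose that a return map of (4) to a plane $\sigma=\mathrm{const}$ has a compact hyperbolic invariant set. Then for large $s_1$ a return map of some $2\times(n+3)$ game has a hyperbolic set with conjugate dynamics. Stable limit cycles correspond to stable limit cycles.*

Proof: see Appendix A.

**Lemma 3.** *There are constants $\eta,g,H>0$ with the following property. Let*
$$J(e)=b_1\sqrt e-b_2\sqrt{e-d},$$
*where $b_1>0$, $b_2=d=0$ if $n=1$, and $b_1>b_2>0$, $d>0$ if $n=2$. For suitable $f_k$ and $\sigma_k(\tau)$, and in suitable coordinates, a return map of (4) to a plane $\sigma=\mathrm{const}$ converges as $\tau\to0$ to the map $(e_-,e)\mapsto(e,e_+)$ given by*
$$e_+-2e+e_-=g\,(J(e)-H).\tag{5}$$
*The convergence is in $C^1$ on compact sets where $e>d$ and $e_+>d$.*

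Proof: see Appendix B.

Let $M_a:(z_-,z)\mapsto(z,z_+)$ be the area-preserving Hénon map
$$z_+-2z+z_-=z^2-a.\tag{6}$$

**Lemma 4.** *For every $m$ there is $a$ such that $M_a$ has at least $m$ periodic orbits with nonreal multipliers.*

This fact is classical. We include a proof in Appendix C.

### C. Proof of Theorem 4

I. Take $n=1$. The map (5) has the fixed point $e_-=e=(H/b_1)^2$. The Jacobian there has determinant 1 and trace $2+gJ'(e)>2$, so the point is hyperbolic. Lemmas 3 and 2 give the required game.

For the other parts take $n=2$ and $b_1=2b_2$. Dividing (5) by $d$ we obtain
$$\frac{e_+-2e+e_-}{d}=\lambda\big(\varphi(e/d)-c\big),\qquad \varphi(t)=2\sqrt t-\sqrt{t-1}.$$
Here $\lambda=gb_2/\sqrt d$ and $c=H/(b_2\sqrt d)$ can be any positive numbers. We have
$$\varphi(\tfrac43)=\sqrt3,\qquad \varphi'(\tfrac43)=0,\qquad \mu:=\tfrac12\varphi''(\tfrac43)=\tfrac{9\sqrt3}{32}.$$
Given $a$, put
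$$\frac ed=\frac43+\frac{z}{\lambda\mu},\qquad c=\sqrt3+\frac{a}{\lambda^2\mu}.$$
Then (5) becomes $z_+-2z+z_-=z^2-a+O(1/\lambda)$. Choose first $\lambda$ large and then $\tau$ small. By Lemma 3, return maps of (4) approximate any given $M_a$ in $C^1$ on any given compact set.

II. Devaney and Nitecki [10] proved that the map $(X,Y)\mapsto(A+BY-X^2,X)$, $B\ne0$, has a hyperbolic invariant set conjugate to the full 2-shift if $A>(5+2\sqrt5)(1+|B|)^2/4$. The substitution $X=-z-1$ takes (6) to this form with $A=a-1$ and $B=-1$. So $M_{11}$ has a horseshoe. It persists in (4), and Lemma 2 applies.

III. The $m$ orbits of Lemma 4 persist in (4), and their multipliers remain nonreal. The system (4) has divergence $-2\tau$, and its component normal to the switching planes is continuous. By Liouville's formula, the two multipliers of an orbit of period $\Pi$ have product $e^{-2\tau\Pi}$. They are complex conjugate, so both lie inside the unit circle. We apply Lemma 2 to the union of these orbits. ∎

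## VI. Conclusions

The theorem of [1] on the absence of cycles fails, for suitable profiles, as soon as one population receives a third strategy. With four or more strategies it survives exactly for the boundary profiles of that population. The sensitivities determine the equilibria of a $2\times K$ game and their linear stability, but they do not determine whether the populations can oscillate.

Our examples have limitations. All strategies of population 2 except one are rare, the required size of $s_1$ is not explicit, and the horseshoe is not an attractor.

We leave open whether three strategies give cycles for every interior profile, and whether chaos occurs with fewer than five. It would also be interesting to find the infimum of the products $s_1s_2$ which allow a cycle. Theorem 2 shows that it is at least 1.

## Appendix

### A. Realization of the switching system

*Proof of Lemma 2.* Let $N$ be large and $c_k=e^{-N\sigma_k}$. In (2) take
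$$\rho=0,\qquad L_1=x,\qquad L_2=1-x,\qquad L_{2+k}=x+c_k .$$
Use the coordinates $\sigma=\zeta/N$ and $Y=(w_1,w_2,m_1,\dots,m_n)$, where $m_k=(w_{2+k}-w_1)/c_k^\gamma$. Choose the $a_j$ so that
$$\tau\dot\sigma=h_N(Y):=\eta-\frac{(2w_1)^P+(2w_2)^P-2}{P(P-1)\tau^2}-\frac{2^{P-1}}{\tau}\sum_kf_k\,\frac{w_{2+k}^P-w_1^P}{Pc_k^\gamma}.$$
As $N\to\infty$, the last fraction tends to $w_1^{P-1}m_k$ with all derivatives, on compact sets where $w_1>0$.

The other equations are $\dot Y=\chi_N(\sigma)-Y$, where $\chi_N$ has the components
$$x^\gamma,\qquad (1-x)^\gamma,\qquad (1+x/c_k)^\gamma-(x/c_k)^\gamma .$$
They lie in $[0,1]$. Since $0<\gamma<1$, they tend respectively to
$$\mathbf 1\{\sigma>0\},\qquad \mathbf 1\{\sigma<0\},\qquad \mathbf 1\{\sigma<-\sigma_k\}.$$
Away from the switching planes the convergence is exponentially fast, also for the derivatives.

Near a transversal crossing of a switching plane we take $\sigma$ as the independent variable:
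$$\frac{dY}{d\sigma}=\tau\,\frac{\chi_N(\sigma)-Y}{h_N(Y)} .$$
The right side and its $Y$-derivatives up to order two are bounded uniformly in $N$. They converge, uniformly in $Y$, for all $\sigma$ except one. By dominated convergence and Gronwall's inequality, applied also to the variational equation, the transition maps across the plane converge in $C^1$. Hence so do the return maps, near any compact family of orbit segments with transversal crossings.

In the limit system put
$$v=(2w_1-1)/\tau,\qquad \ell=\tau^{-1}\sum_kf_km_k,\qquad \omega=w_1+w_2-1 .$$
Then $\dot\omega=-\omega$. On the invariant set $\omega=0$ the variables $(\sigma,v,\ell)$ satisfy (4) in the time $t/\tau$. If $n=2$, there is one more coordinate $m_2$, which does not enter the other equations.

The given hyperbolic set lifts homeomorphically to an invariant set of the limit system, by the formulas
$$\omega=0,\qquad m_2(t)=\int_{-\infty}^te^{t_1-t}\,\mathbf 1\{\sigma(t_1)<-\sigma_2\}\,dt_1 .$$
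On the lift, the derivative of the return map is block triangular. One diagonal block is the derivative of the return map of (4). Each of the others equals $e^{-\Pi}$, where $\Pi$ is the return time. Thus the lift is hyperbolic, and stable cycles lift to stable cycles. We apply persistence twice: first we fix a large $N$, and then we use Lemma 1. ∎

### B. The return map

*Proof of Lemma 3.*

*Step 1: the free system, $f=0$.* Put
$$r=\eta-\ell,\qquad U(v,r)=\tfrac13(v-\sqrt r)^2(v+2\sqrt r).$$
For $\tau=0$ we have $h=r-v^2=-U_v$, so $r$ and $D=|\sigma|+U$ are conserved.

If $0<D<\frac43r^{3/2}$, the equation $U=D$ has simple roots $v_\pm$ with $-\sqrt r<v_-<\sqrt r<v_+$. There is a closed orbit, transversal to $\sigma=0$, on which $v$ runs from $v_-$ to $v_+$ and back at unit speed. Its period and area are
$$\Pi=2(v_+-v_-),\qquad \mathcal A(D,r)=2\int_{v_-}^{v_+}(D-U)\,dv .$$

On the section $\Sigma=\{h=0,\ \sigma<0,\ v>0\}$ we use the coordinates $(-\sigma,r)$, which equal $(D,r)$ for $\tau=0$. The free return map is smooth in these coordinates and in $\tau$.

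If the terms $-\tau v$ and $-\tau\ell$ are deleted from (4), then $\ell$ and $|\sigma|-\int h\,dv$ are conserved, and the return map is the identity for every small $\tau$. So its first-order term can be computed with $h=r-v^2$. Then $D'=\tau(-vU_v+\ell U_r)$ and $r'=\tau\ell$. Integrating over a period, the first term by parts, we obtain the return map
$$(D,r)\mapsto(D,r)+\tau\big(G,\ (\eta-r)\Pi\big)+O(\tau^2),\qquad G=-\mathcal A-(\eta-r)\mathcal A_r .\tag{7}$$

*Step 2: the constants.* Fix $D=1$. Since $U\ge\frac13\sqrt r\,(v-\sqrt r)^2$ for $v\ge-\sqrt r$, the positive function $\mathcal A$ tends to 0 as $r\to\infty$. Hence there is $r_0$ with $\mathcal A_r<0<\mathcal A_{rr}$. Otherwise $\mathcal A_r$, once negative, could never increase, and $\mathcal A$ would become negative.

At $(1,r_0)$ define
$$\ell_0=-\mathcal A/\mathcal A_r,\qquad \eta=r_0+\ell_0,\qquad g=\ell_0\mathcal A_{rr},\qquad H=\ell_0\Pi .$$
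These numbers are positive, and $G=0$, $G_r=-g$ at this point. By the implicit function theorem there is $r_\tau\to r_0$ such that (7) preserves the first coordinate of the point $(1,r_\tau)$.

Introduce coordinates $(e,p)$ on $\Sigma$ by $-\sigma=1+\tau^2e$ and $r=r_\tau+\tau p$. As $\tau\to0$, the free return map converges in $C^1$ on compact sets to
$$(e,p)\mapsto(e-gp,\ p+H).\tag{8}$$

*Step 3: the thresholds.* Put $\sigma_k=1+\tau^2X_k$, where $X_1=0$ and $X_2>0$. Near the point of $\Sigma$ with $e=p=0$ use the coordinates $(X,V,p)$ given by
$$\sigma=-1-\tau^2X,\qquad h=-\tau V,\qquad r=r_\tau+\tau p,$$
and divide time by $\tau$. These are coordinates because $v\to\sqrt{r_0}$ and $h_v\to-F_0$, where $F_0=2\sqrt{r_0}>0$. In each layer between the fixed planes $X=X_k$, the system (4) converges in $C^1$ on compact sets to
$$\dot X=V,\qquad \dot V=-F,\qquad \dot p=F-F_0,\qquad F:=F_0-f.\tag{9}$$
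Given $\kappa_1,\kappa_2>1$, choose the $f_k$ so that $F=F_0/\kappa_1$ for $0<X<X_2$ and $F=F_0/\kappa_2$ for $X>X_2$. For $n=1$ there is no second threshold.

Label each point of the plane $X=-1$ by the coordinates $(e,p)$ at which its free orbit meets $\Sigma$. Here we follow the free orbit forward if $V>0$, and backward if $V<0$. In the limit the label is $\big(-1+V^2/(2F_0),\,p\big)$.

Let $d=X_2/\kappa_1$. An orbit of (9) which enters with $e>d$ crosses each threshold twice, with the nonzero speeds
$$V_1=\sqrt{2F_0e},\qquad V_2=\sqrt{2F_0(e-d)}.$$
By conservation of energy it leaves with the same $e$. During the passage $p$ decreases by
$$\int\Big(\frac{F_0}{F}-1\Big)|dV|=2(\kappa_1-1)V_1-2(\kappa_1-\kappa_2)V_2 .$$
This equals $J(e)$ if
$$\kappa_1=1+\frac{b_1}{2\sqrt{2F_0}},\qquad \kappa_2=1+\frac{b_1-b_2}{2\sqrt{2F_0}}.$$
Any $d>0$ is obtained by the choice of $X_2$. For $n=1$ the term with $V_2$ is absent and $d=0$.

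All crossings are transversal. Hence the passage map of (4), written in the labels, converges in $C^1$ to $(e,p)\mapsto(e,\,p-J(e))$.

After the passage the orbit is free until its next entry. So the return map to $\{X=-1,\ V>0\}$ is the passage map followed by the free return map. By (8) it converges to
$$(e,p)\mapsto\big(e-g(p-J(e)),\ \ p-J(e)+H\big).$$
In the coordinates $(e_-,e)$, where $e_-=e+g(p-H)$, this is (5). ∎

### C. Elliptic orbits of the Hénon map

*Proof of Lemma 4.* The fixed points of $M_a^N$ are the solutions of
$$z_i^2=a+z_{i+1}-2z_i+z_{i-1},\qquad i\in\mathbb Z/N .$$
A multiplier equals 1 exactly when the solution is singular. The system has no solutions at infinity, so the complex values of $a$ which admit a singular solution form an algebraic set. For large $a$ there are $2^N$ simple solutions with $z_i\sim\pm\sqrt a$, and by Bézout's theorem there are no others. The algebraic set is therefore finite. We exclude the countably many values of $a$ obtained in this way for $N=1,2,\dots$

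Let $a=\varepsilon^4$, $z=\varepsilon^2X$ and $Y=(X-X_-)/\varepsilon$. Then $M_a$ becomes
$$Y_+=Y+\varepsilon(X^2-1),\qquad X_+=X+\varepsilon Y_+ ,$$
which is an Euler scheme for $\ddot X=X^2-1$. The periods of the closed orbits around $X=-1$ tend to infinity at the homoclinic loop. Hence there is an annulus with action–angle variables $(I,\theta)$ in which the frequency satisfies $\Omega'(I)\ne0$. Fix a compact interval $\mathcal I$, of positive length, in the interior of its range of periods.

For $N\varepsilon\in\mathcal I$, the lifted map $M_a^N=(I_N,\theta_N)$ differs from $(I,\theta+N\varepsilon\Omega(I))$ by $O(\varepsilon)$ in $C^1$. For small $\varepsilon$, the equation $\theta_N=\theta+2\pi$ thus defines a closed curve $I=I^*(\theta)$. Its image is a curve $I=I^*(\theta)+\Delta(\theta)$. Both curves enclose the same area, so $\Delta$ has mean zero.

The zeros of $\Delta$ are fixed points of $M_a^N$, and at each of them
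$$2-\operatorname{tr}DM_a^N=\det(DM_a^N-\mathrm{Id})=-\Delta'(\theta)\,\partial_I\theta_N .$$
By the choice of $a$ the zeros are simple, so both signs of $\Delta'$ occur. The trace is close to 2. Hence at one of the zeros it lies in $(0,2)$, and the multipliers are nonreal.

This orbit has rotation number $1/N$, so different $N$ give different orbits. The number of integers $N$ with $N\varepsilon\in\mathcal I$ tends to infinity as $\varepsilon\to0$. ∎
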